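# Rerandomization in $2^K$ factorial experiments with many factors and few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ding and Rubin (2020) found the joint asymptotic distribution of the factorial effect estimators under Mahalanobis rerandomization when the number $K$ of factors is fixed. We let $K$ grow, with $n$ units and any number $r=n/2^K\ge2$ of replicates per treatment combination. The covariates are bounded and of fixed dimension, no outcome model is assumed, and the acceptance probability may be exponentially small in $2^K$. We approximate the joint distribution of all $2^K-1$ estimators over rectangles, with an error that is polynomially small in $2^K$ uniformly in $r$. The approximating law is Gaussian, and its covariance is determined by an entropic optimal transport problem with $r$ marginals. This gives the exact range of the fixed-$K$ formula. For a fixed number of effects it is valid in general if and only if $2^K=o(n)$, and for all effects jointly if and only if $2^K=o(n/\log n)$. Outside these ranges rerandomization can be less precise than complete randomization. We also give simultaneous confidence intervals that are asymptotically valid with as few as two replicates.

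## 1. Introduction

Factorial experiments go back to Fisher (1935) and Yates (1937), and Dasgupta, Pillai and Rubin (2015) placed them in the potential outcomes framework. Every unit contributes to the estimate of every effect, so many factors can be studied with few units per treatment combination. Small groups, however, are poorly balanced by the completely randomized factorial experiment (CRFE). Rerandomization (Morgan and Rubin, 2012) discards unbalanced assignments, and Branson, Dasgupta and Rubin (2016) adapted it to factorial designs.

Li, Ding and Rubin (2020), henceforth LDR, analyzed rerandomized factorial experiments using the Mahalanobis distance (ReFM). Their Theorem 2 shows that, for fixed $K$, the estimation error is asymptotically the sum of a Gaussian vector and an independent truncated Gaussian vector. Their Theorem 4 shows that this law is more peaked than the law under the CRFE. Later, Wang and Li (2022) allowed vanishing acceptance probabilities and growing numbers of covariates with two arms. Zhao and Ding (2023) studied covariate adjustment with a fixed number of arms, and Han and Deng (2026) developed data-adaptive balance criteria for fixed $K$. Shi and Ding (2022) allowed many arms and small groups under complete randomization. None of these results covers ReFM when the number of treatment combinations is comparable with the number of units.

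Two features set that case apart. First, the Mahalanobis distance has of the order of $2^K$ degrees of freedom. A nonvanishing gain then calls for an acceptance probability that is exponentially small in $2^K$, and a Berry–Esseen bound cannot be conditioned on so rare an event. Second, with few replicates the group means are not approximately Gaussian. Constraining the covariate means then also changes the distribution of the regression residuals, which the fixed-$K$ theory leaves untouched.

We account for both features. Theorem 2 gives the joint law of all estimators for every $r\ge2$. Theorems 3 and 4 show that the worst-case error of the LDR law for $m$ effects has exact order
$$\min\{1,\ r^{-1}\log(2m)\},$$
up to a term that is exponentially small in $K$. The same order measures how far the peakedness comparison can fail on rectangles. For example, if $r=o(K)$, a cube with limiting probability 95% under both the LDR law and the CRFE can have limiting probability zero under ReFM.

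The proofs draw on several earlier ideas. Describing a conditioned law by entropy minimization is the Gibbs conditioning principle (Csiszár, 1984). Its connection with two-marginal transport problems for random permutations appears in Mukherjee (2016) and Duan, Lyu and Powell (2026). We also use the rank coupling of Hájek (1961), the permutation coupling of Bolthausen (1984), and the smoothing method of Chernozhukov, Chetverikov and Kato (2013, 2017). The main new step is a conditioning theorem for random partitions whose error does not depend on the group size.

Section 2 sets up the notation. Section 3 describes a typical treatment group under ReFM. Section 4 gives the sampling distribution and the confidence sets, and Section 5 discusses the limits of the theory. All proofs are in the Supplementary Material, which follows the references.

## 2. Notation for a $2^K$ factorial experiment with $r$ replicates

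### 2.1. Potential outcomes and factorial effects

There are $Q=2^K$ treatment combinations, $F=Q-1$ factorial effects, and $n=rQ$ units, where $r\ge2$. Let $\mu$ be the uniform distribution on the units. For a function $u$ of the units, $\mu(u)$ is its average, and $u$ is *centered* if $\mu(u)=0$.

Unit $i$ has fixed potential outcomes $Y_i(q)$, with population averages $\bar Y(q)$. Let $b_q\in\{-1,1\}^F$ list the signs with which combination $q$ enters the $F$ effects, so that $\sum_qb_q=0$ and $\sum_qb_qb_q'=QI_F$. The individual and average factorial effects are
$$\tau_i=\frac2Q\sum_qb_qY_i(q),\qquad \tau=\frac2Q\sum_qb_q\bar Y(q).$$
Define the centered functions
$$y_q(i)=Y_i(q)-\bar Y(q),\qquad d_q(i)=2b_qy_q(i)-(\tau_i-\tau).$$
Note that $\sum_qd_q(i)=0$ for every $i$.

### 2.2. Treatment groups, covariate imbalance and rerandomization

An assignment is an ordered partition $(G_1,\dots,G_Q)$ of the units into groups of size $r$. We write $P$ for the uniform law on assignments, which is the CRFE. For a set or tuple $G$ of $r$ units, put
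$$W_G(u)=r^{-1/2}\sum_{i\in G}u(i).$$
The difference-in-means estimator $\hat\tau$ replaces each $\bar Y(q)$ in $\tau$ by the observed mean in $G_q$. Hence
$$S:=\sqrt n(\hat\tau-\tau)=Q^{-1/2}\sum_qW_{G_q}(d_q).\tag{2.1}$$
Under the CRFE, $\hat\tau$ has covariance
$$V=\frac1{(n-1)Q}\sum_q\mu(d_qd_q').$$

The covariates $x_i\in\mathbb R^L$ are standardized so that $\mu(x)=0$ and $\mu(xx')=I_L$. Replacing $d_q$ in $V$ by its linear projection on $x$, or by the residual, gives $V^\parallel$ or $V^\perp$. These satisfy $V=V^\parallel+V^\perp$.

Let $H(G)=\|W_G(x)\|^2$. By LDR's Proposition 7 and the orthogonality of the contrasts, their Mahalanobis distance is
$$M=(1-n^{-1})\sum_qH(G_q).$$
ReFM with threshold $a$ is the law $P(\cdot\mid\mathcal M)$, where
$$\mathcal M=\{M\le a\}=\Big\{\sum_qH(G_q)\le Qt\Big\},\qquad t=\frac{na}{(n-1)Q}.$$

Let $\varepsilon\sim\mathcal N(0,I_F)$. Independently, let $\zeta$ be a standard Gaussian vector in $\mathbb R^{LF}$ conditioned on $\|\zeta\|^2\le a$. For fixed $K$, $L$ and $a$, LDR's Theorem 2 approximates the law of $S$ under ReFM by the law of
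$$\Lambda=\sqrt n\,\{(V^\perp)^{1/2}\varepsilon+(V^\parallel)^{1/2}_{LF}\,\zeta\},\tag{2.2}$$
where $(V^\parallel)^{1/2}_{LF}$ is any $F\times LF$ square root of $V^\parallel$.

### 2.3. Conditions and conventions

Let $M_{\min}$ be the smallest value of $M$ over all assignments.

**Condition 1.** For constants $B$ and $\gamma>0$:

1. $\|x_i\|\le B$ for all $i$;
2. $M_{\min}+\gamma Q\le a\le\infty$.

The mean of $M$ under the CRFE is $LF$. On that scale, the second part excludes only thresholds that approach the best attainable balance. When $r$ is sufficiently large, the proofs use it only through $a\ge\gamma Q$.

Throughout, $C$ and $c$ are positive constants that depend only on $(L,B,\gamma)$ and may change from line to line. They never depend on $r$ or $K$. We assume $V_{ff}>0$ for all $f$, and put
$$\theta=\min(1,t/L),\qquad \lambda=\frac{\max_{i,q}|y_q(i)|}{\min_f(nV_{ff})^{1/2}},\qquad \Delta=\lambda Q^{-1/(60L)}.$$
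Then $\theta\ge c$, $\theta=\min\{1,a/(LF)\}+O(Q^{-1})$, and $\lambda\ge1/3$. Finally, $\mathcal R_m$ is the class of rectangles in $\mathbb R^F$ that restrict at most $m$ coordinates.

## 3. The composition of a treatment group under ReFM

### 3.1. An entropic coupling

A *coupling* is a law of an $r$-tuple $J=(J_1,\dots,J_r)$ of units, with repetitions allowed, whose marginals all equal $\mu$. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the product law $\mu^r$.

**Definition 1.** Let $\pi$ minimize $\mathrm{KL}$ among the couplings with $E\,H(J)\le t$, and let $\mathcal I=\mathrm{KL}(\pi)$. For centered functions $u$ and $v$, let
$$\Gamma(u,v)=E_\pi\{W_J(u)W_J(v)'\}.$$

This is a multi-marginal Schrödinger problem (see Carlier and Laborde, 2020). The law $\pi$ does not involve the outcomes, so it is determined at the design stage.

**Proposition 1.** *Under Condition 1, $\pi$ exists and is unique. Its density with respect to $\mu^r$ has the form*
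$$p(J)=\exp\Big\{\sum_j\varphi(x_{J_j})-\beta H(J)\Big\},\qquad 0\le\beta\le C.$$
*Every centered scalar function $u$ satisfies $c\mu(u^2)\le\Gamma(u,u)\le C\mu(u^2)$ and*
$$\big|\Gamma(u,u)-\mu(u^2)+(1-\theta)\|\mu(ux)\|^2\big|\le C\mu(u^2)/r.\tag{3.1}$$

Proposition 1 rests on the fact that $\varphi$ oscillates by only $O(1/r)$, and is proved in Appendix A1. By (3.1), for large $r$ the coupling multiplies the linearly explained variance by $\theta$ and nearly preserves the residual variance.

### 3.2. Acceptance probability and group sums

Let $T(u,v)=Q^{-1}\sum_qW_{G_q}(u)W_{G_q}(v)'$ and $\delta=Q^{-1/(3L+4)}$. The next theorem shows that the accepted groups have the second moments prescribed by $\pi$.

**Theorem 1.** *Under Condition 1 and for $Q\ge C$,*
$$|\log P(\mathcal M)+Q\mathcal I|\le C\delta Q.$$
*Moreover, for every centered $u$ with $|u|\le1$, with probability at least $1-(Q+2)e^{-\delta Q}$ under ReFM,*
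$$|T(u,u)-\Gamma(u,u)|\le C\sqrt\delta\quad\text{and}\quad \max_qW_{G_q}(u)^2\le C\delta Q.\tag{3.2}$$

The proof, in Appendix A2, matches an upper and a lower bound on the entropy cost of acceptance.

## 4. Sampling distribution and inference under ReFM

### 4.1. Joint asymptotic sampling distribution of $\hat\tau$

Define
$$\Sigma=\frac1Q\sum_q\Gamma(d_q,d_q)=\frac4Q\sum_qb_qb_q'\,\Gamma(y_q,y_q)-\Gamma(\tau_\cdot-\tau,\tau_\cdot-\tau),\tag{4.1}$$
where $\tau_\cdot$ is the function $i\mapsto\tau_i$. This is Neyman's covariance formula with $\Gamma$ in place of the finite population covariance.

**Theorem 2.** *Under Condition 1, for every $K\ge1$ and $r\ge2$,*
$$\sup_{R\in\mathcal R_F}\big|P(S\in R\mid\mathcal M)-P\{\mathcal N(0,\Sigma)\in R\}\big|\le C\Delta.$$

Theorem 2 holds because ReFM allocates the accepted groups to treatments by a uniform permutation, while Theorem 1 fixes the conditional covariance. Appendix A3 has the details. For bounded $\lambda$, the error vanishes whenever $K\to\infty$. This includes $r=2$, where $S$ has dimension $n/2-1$. We have not optimized the exponent in $\Delta$.

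### 4.2. Range of the fixed-$K$ distribution and peakedness

We first bound the error of (2.2) when $K$ grows.

**Theorem 3.** *Under Condition 1, for $1\le m\le F$,*
$$\sup_{R\in\mathcal R_m}|P(S\in R\mid\mathcal M)-P(\Lambda\in R)|\le C\Big\{\frac{\log(2m)}r+\Delta\Big\}.\tag{4.2}$$
*For $R\in\mathcal R_m$ symmetric about zero, the right side of (4.2) is also an upper bound for $P(S\in R)-P(S\in R\mid\mathcal M)$.*

Theorem 3 combines Theorem 2 with (3.1), and is proved in Appendix A4. The following population shows that the term $\log(2m)/r$ is needed.

**Example 1.** Let $L=1$ and $K\ge3$. Let $x$ take the values $-2,0,2$ in proportions $1/8,3/4,1/8$, and let $Y_i(q)=1\{x_i\ne0\}$ for all $q$. Then $V^\parallel=0$, so (2.2) predicts that rerandomization has no effect. Also $M_{\min}=0$, because the $n/8$ pairs $(2,-2)$ fit into the groups.

Let $u=1\{x\ne0\}-1/4$, so that $\Sigma=4\Gamma(u,u)I_F$. If $r=2$, a pair with $u(J_1)\neq u(J_2)$ has $H=2$, so such pairs have $\pi$-probability at most $t/2$. Therefore $\Gamma(u,u)\ge2\mu(u^2)-t/4$. A stringent threshold thus nearly doubles the asymptotic variance of every estimator. $\square$

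**Theorem 4.** *There are absolute constants $\gamma,c,C>0$ with the following property. For every $r\ge2$ and $K\ge3$, Example 1 has a threshold $a\ge\gamma Q$ such that, whenever $1\le m\le F$, $0<\alpha\le1/2$, and $R=\{z:\max_{f\le m}|z_f|\le z_0\}$ satisfies $P(\Lambda\in R)=1-\alpha$,*
$$|P(S\in R)-(1-\alpha)|\le CQ^{-1/60},$$
$$P(S\in R\mid\mathcal M)\le(1-\alpha)^{(2m)^{c/r}}+CQ^{-1/60}.$$

The proof is in Appendix A4. For $\alpha=1/2$, the resulting gap is at least $c\min\{1,\log(2m)/r\}-CQ^{-1/60}$, which matches both assertions of Theorem 3. The next corollary follows at once.

**Corollary 1.** *Let $K\to\infty$, with $r$ and $m$ depending on $K$. The left side of (4.2) tends to zero for all sequences satisfying Condition 1 with fixed $(L,B,\gamma)$ and bounded $\lambda$ if and only if $r/\log(2m)\to\infty$. For fixed $m$ this means $2^K=o(n)$. For $m=F$ it means $2^K=o(n/\log n)$.*

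### 4.3. Conservative variance estimator and confidence sets

By (4.1), every $\Sigma_{ff}$ is at most $\sigma^2=4Q^{-1}\sum_q\Gamma(y_q,y_q)$. Let $p_2$ be the density of $(J_1,J_2)$ under $\pi$ with respect to $\mu^2$, and put
$$\omega_{ij}=\frac r{p_2(x_i,x_j)}-(r-1).$$
In the manner of Yates and Grundy (1953), we estimate $\sigma^2$ from the observed outcomes by
$$\hat\sigma^2=\frac4{Qr(r-1)}\sum_q\ \sum_{i,j\in G_q,\ i<j}\omega_{ij}\{Y_i(q)-Y_j(q)\}^2.$$
Let $\hat\sigma$ be the square root of its positive part. For $1\le m\le F$, choose $z_m$ so that $P\{|\mathcal N(0,1)|\le z_m\}^m=1-\alpha$.

**Theorem 5.** *Let $K\to\infty$ under Condition 1, with $(L,B,\gamma)$ fixed, $\lambda$ bounded, and $r\ge2$ arbitrary. Fix $\alpha\in(0,1)$. For any set of $m\le F$ effects, the intervals $\hat\tau_f\pm z_m\hat\sigma/\sqrt n$ have simultaneous coverage at least $1-\alpha-o(1)$ under ReFM. The coverage tends to $1-\alpha$ if $\tau_i=\tau$ for all $i$.*

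Theorem 5 follows from Theorem 2 and the consistency of $\hat\sigma^2$, which we prove in Appendix A5.

## 5. Extensions

For fixed $K$, LDR allow unequal group sizes. With few replicates, unequal sizes can destroy even consistency.

**Example 2.** Give three units to each combination with factor 1 at level $+1$, and two units to each other combination. Let the unstandardized covariate values consist of $Q/2$ triples $(2,-1,-1)$ and $Q/2$ pairs $(1,-1)$. Let $Y_i(q)=1\{x_i=2\}$, so that all effects are zero.

By Lemma A2 of LDR, $M=\sum_qn_q\bar x_q^2/S_{xx}$, where $n_q$ and $\bar x_q$ are the group sizes and means, and $S_{xx}\le2$ is the population variance. Thus $M_{\min}=0$, and each group with nonzero sum adds at least $1/6$ to $M$. If $a=Q/60$, there are at most $Q/10$ such groups. Every triple with zero sum contains one unit with $x_i=2$, so at least $2Q/5$ of these $Q/2$ units receive level $+1$. The estimated main effect of factor 1 is therefore at least $1/6$ for every accepted assignment. $\square$

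Our results do not cover tiers of factorial effects, unbounded covariates or growing $L$. They concern rectangles, and not all convex sets. They also describe the uniform law on acceptable assignments without providing a fast way to sample from it. We leave these questions open.

# Supplementary Material

Appendix A1 proves Proposition 1. Appendices A2 and A3 prove Theorems 1 and 2. Appendix A4 proves Theorems 3 and 4, and Appendix A5 proves Theorem 5.

For $0<\eta\le1$, the units can be split into at most $C\eta^{-L}$ nonempty classes within which the covariates differ by at most $\eta$. We call these classes *$\eta$-cells*.

## A1. Properties of the entropic coupling

For $\beta\ge0$, let $\pi_\beta$ minimize $\mathrm{KL}(\pi')+\beta E_{\pi'}H$ over all couplings $\pi'$. Put $\mathcal I_\beta=\mathrm{KL}(\pi_\beta)$ and $t_\beta=E_{\pi_\beta}H$. Then $t_0=L$, and comparison with $\mu^r$ gives $0\le\mathcal I_\beta+\beta t_\beta\le\beta L$.

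By strict convexity, $\pi_\beta$ is unique, and hence exchangeable and continuous in $\beta$. It has full support, since otherwise moving toward $\mu^r$ would lower the objective at an infinite rate. Lagrange multipliers and symmetrization give a density of the form
$$p_\beta=\exp\Big\{\sum_j\varphi(X_j)-\beta H\Big\},\qquad X_j=x_{J_j}.$$
Here we regard $H$ as a function of the covariates. The marginal constraint at $z=x_i$ reads
$$e^{-\varphi(z)}=E_{\mu^r}\exp\Big\{\sum_{j\ge2}\varphi(X_j)-\beta H(z,X_2,\dots,X_r)\Big\}.\tag{A1}$$
This confirms that the multiplier of a unit depends only on its covariates. We use (A1) to extend $\varphi$, and with it $p_\beta$, to all arguments in the ball $\|z\|\le B$.

In the next two lemmas, constants depend on $L$, $B$ and an upper bound for $\beta$.

**Lemma A1.** *Let $\psi=r\{\varphi-\mu(\varphi)\}$. On the ball, $|\psi|\le C$ and*
$$\log p_\beta=\mathcal I_\beta+\beta t_\beta+\frac1r\sum_j\psi(X_j)-\beta H.\tag{A2}$$
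*In particular, $ce^{-\beta H}\le p_\beta\le C$.*

*Proof.* Taking the $\pi_\beta$-expectation of $\log p_\beta$ gives $r\mu(\varphi)=\mathcal I_\beta+\beta t_\beta$, which proves (A2). Next rewrite (A1) as
$$e^{-\varphi(z)}=E_{\pi_\beta}\exp\big[-\varphi(X_1)-\beta\{H(z,X_2,\dots,X_r)-H(X_1,\dots,X_r)\}\big].$$
The difference in braces is $r^{-1}\{\|z-X_1\|^2+2(z-X_1)'\sum_jX_j\}$. Its mean is $r^{-1}(\|z\|^2+L-2t_\beta)$. Jensen's inequality gives $\psi(z)\le\beta(B^2+L)$, and so $p_\beta\le C$.

Write $W=r^{-1/2}\sum_jX_j$. Let $E_z$ denote expectation when $X_1=z$ and the other coordinates have density $p_\beta(z,\cdot)$. Differentiating (A1),
$$\nabla\varphi(z)=\frac{2\beta}{\sqrt r}E_zW,\qquad \nabla^2\varphi(z)=\frac{2\beta}rI_L-\frac{4\beta^2}r\mathrm{Cov}_z(W).$$
Since $p_\beta\le C$, we have $E_z\|W\|^2\le C$, so the Hessian is $O(1/r)$. Also $\mu(\nabla\varphi)=2\beta r^{-1/2}E_{\pi_\beta}W=0$. Thus $\nabla\varphi=O(1/r)$ on the ball, which gives $|\psi|\le C$. $\square$

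**Lemma A2.** *For centered $u$,*
$$E_{\pi_\beta}W_J(u)^2=\mu(u^2)-\frac{2\beta}{1+2\beta}\|\mu(ux)\|^2+O\{\mu(u^2)/r\}.$$
*In particular, $t_\beta=L/(1+2\beta)+O(1/r)$.*

*Proof.* Assume $\mu(u^2)=1$, and put $v=\mu(ux)$. Let $\nu$ be the probability measure proportional to $e^\varphi\mu$, so that $d\nu/d\mu=1+O(1/r)$. Let $g\sim\mathcal N(0,I_L)$, and set
$$\xi=\sqrt{2\beta/r}\,g,\qquad \chi=\nu(e^{\mathrm i\xi'x}),\qquad \chi_u=\nu(ue^{\mathrm i\xi'x}).$$
Since $e^{-\beta H}=E_g\prod_je^{\mathrm i\xi'X_j}$,
$$E_{\pi_\beta}u(J_1)u(J_2)=\frac{E_g(\chi_u^2\chi^{r-2})}{E_g\chi^r}.\tag{A3}$$
The denominator equals $E_{\nu^r}e^{-\beta H}$. It lies in $[c,1]$ by Jensen's inequality, because $E_{\nu^r}H\le C$.

In the following expansions, the implied constants may contain a fixed polynomial in $\|g\|$. We have $\nu(x)=O(1/r)$, $\nu(u)=O(1/r)$ and $\nu(xx')=I_L+O(1/r)$. Taylor expansion therefore gives
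$$\mathrm{Re}\,\chi=e^{-\beta\|g\|^2/r}+O(r^{-2}),\qquad \mathrm{Im}\,\chi=O(r^{-3/2}),$$
$$\mathrm{Re}\,\chi_u=O(r^{-1}),\qquad \mathrm{Im}\,\chi_u=\xi'v+O(r^{-3/2}).$$
For $l\in\{r-2,r\}$, expand $z^l$ to first order about $\mathrm{Re}\,\chi$. As $|\chi|\le1$, the remainder at $\chi$ is at most $l^2(\mathrm{Im}\,\chi)^2/2$. Hence
$$\mathrm{Re}(\chi^l)=e^{-\beta\|g\|^2}+O(r^{-1}),\qquad \mathrm{Im}(\chi^l)=O(r^{-1/2}).$$
It follows that $\mathrm{Re}(\chi_u^2\chi^{r-2})=-(\xi'v)^2e^{-\beta\|g\|^2}+O(r^{-2})$. Integrating over $g$ in (A3),
$$(r-1)E_{\pi_\beta}u(J_1)u(J_2)=-\frac{2\beta}{1+2\beta}\|v\|^2+O(r^{-1}).$$
Adding $\mu(u^2)$ proves the first claim. Summing it over the coordinates of $x$ proves the second. $\square$

*Proof of Proposition 1.* We first show that
$$t_{\beta_1}\le t-\gamma/2\quad\text{for some }\beta_1\le C.\tag{A4}$$
Take $\beta_1=2L/\gamma$. By Lemma A2, there is $r_0=r_0(L,B,\gamma)$ such that $t_{\beta_1}\le\gamma/2\le t-\gamma/2$ for $r\ge r_0$.

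For $r<r_0$, pick a random group of an assignment attaining $M_{\min}$, and list it in random order. Replace each entry independently by a uniform unit from its $\eta$-cell. This is a coupling $\pi'$ with
$$E_{\pi'}H\le t-\gamma+2r_0B\eta,\qquad \mathrm{KL}(\pi')\le r_0\log(C\eta^{-L}).$$
By optimality, $t_{\beta_1}\le E_{\pi'}H+\mathrm{KL}(\pi')/\beta_1$. A small $\eta$ and then a large $\beta_1$ give (A4).

Let $\beta\le\beta_1$ be the smallest value with $t_\beta\le t$. Either $t\ge L$ and $\beta=0$, or $t_\beta=t<L$. In both cases, every coupling $\pi'$ with $E_{\pi'}H\le t$ satisfies
$$\mathrm{KL}(\pi')\ge\mathcal I_\beta+\beta(t_\beta-E_{\pi'}H)\ge\mathcal I_\beta.\tag{A5}$$
Thus $\pi=\pi_\beta$, and uniqueness follows from strict convexity.

Since $t_\beta=L\theta$, Lemma A2 gives $(1+2\beta)^{-1}=\theta+O(1/r)$, and then (3.1). The upper bound on $\Gamma$ follows from $p\le C$. For large $r$, the lower bound follows from (3.1) and $\theta\ge c$. For bounded $r$, it follows from $p\ge ce^{-\beta rB^2}\ge c$. $\square$

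## A2. Acceptance probability and group sums

From now on, $\beta$ and $p$ belong to $\pi$.

**Lemma A3.** *For $Q\ge C$, $-\log P(\mathcal M)\le Q\mathcal I+C\delta Q$.*

*Proof.* Let $\pi'=(1-w)\pi+w\pi_{\beta_1}$, with $\beta_1$ from (A4) and $w\in[0,1]$ chosen below. Its density is at most $C$. By convexity,
$$\mathrm{KL}(\pi')\le\mathcal I+Cw,\qquad t':=E_{\pi'}H\le\min(L,\ t-w\gamma/2).$$
We turn independent draws from $\pi'$ into an assignment.

*Construction.* Take $\ell\le C\delta^{-L}$ $\delta$-cells, and let $z_i$ be the covariate mean of the cell containing $i$. Number the units cell by cell, and identify unit $i$ with $((i-1)/n,i/n]$. Each cell then becomes a subinterval of $(0,1]$.

Draw $Q$ independent rows $(J_{q1},\dots,J_{qr})$ from $\pi'$. Given these, draw each $U_{qj}$ independently and uniformly from the cell of $J_{qj}$. Rank the $n$ values $U_{qj}$, and apply to the ranks an independent uniform permutation within each cell. Call the result $A_{qj}$, and put $G_q=\{A_{q1},\dots,A_{qr}\}$. Write $\tilde P$ for the law of this construction.

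If the $U_{qj}$ were independent and uniform, the same rule would produce the CRFE. Under $\tilde P$, each $U_{qj}$ is uniform, and the rows $U_q$ are independent with a density $\tilde p\le C$. By Jensen's inequality, $\int\tilde p\log\tilde p\le\mathrm{KL}(\pi')$.

*Imbalance.* For an array $v$, define the seminorm $\|v\|_*^2=r^{-1}\sum_q\|\sum_jv_{qj}\|^2$. Then $\sum_qH(G_q)=\|x_A\|_*^2$, and
$$x_A=x_J+(z_J-x_J)+(x_A-z_A)+(z_A-z_J).$$
The bounded density shows that $\|x_J\|_*^2$, which has mean $Qt'$, has variance at most $CQ$. It also gives $\tilde E\|z_J-x_J\|_*^2\le CQ\delta^2$. Given $U$, a row sum of $x_A-z_A$ is a sum of independent, centered totals of simple random samples from the cells. Thus $\tilde E\|x_A-z_A\|_*^2\le Q\delta^2$.

For the last term, let $N(s)$ count the $U_{qj}\le s$. For $s\in[0,1]$, it has mean $ns$ and variance at most $Cn$. Put $\eta=C_1\sqrt{\ell/n}$. If $C_1$ is large, Chebyshev's inequality shows that with probability at least $0.9$,
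$$N(s-\eta)\le ns\le N(s+\eta)\quad\text{at every cell endpoint }s.$$
On this event, $z_{A_{qj}}=z_{J_{qj}}$ unless $U_{qj}$ is within $\eta$ of an endpoint. If $N_q$ counts such entries in row $q$, then $\|z_A-z_J\|_*^2\le4B^2r^{-1}\sum_qN_q^2$. Since $\tilde p\le C$, comparison with a binomial variable gives
$$\frac1r\sum_q\tilde EN_q^2\le CQ(r\ell^2\eta^2+\ell\eta)\le C(\ell^3+\ell^{3/2}\sqrt Q)\le CQ\delta^2.$$
The last step uses $\ell^{3/2}\le C\delta^2\sqrt Q$, which follows from the definition of $\delta$.

Combining the four bounds, with $\tilde P$-probability at least $1/2$ we have $\sum_qH(G_q)\le Q(t'+C_2\delta)$. Here $C_2$ does not depend on $w$. For large $Q$ we may take $w=2C_2\delta/\gamma$, and then $\tilde P(\mathcal M)\ge1/2$.

*Change of measure.* The log likelihood ratio $\sum_q\log\tilde p(U_q)$ has mean at most $Q\,\mathrm{KL}(\pi')$. Its variance is at most $CQ$, because $s\log^2s$ is bounded on $[0,C]$. So with $\tilde P$-probability at least $1/4$, $\mathcal M$ occurs and this log likelihood ratio is at most $Q\mathcal I+C\delta Q$. Hence $P(\mathcal M)\ge\frac14e^{-Q\mathcal I-C\delta Q}$. $\square$

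For the opposite bound we reveal the groups one at a time. The next lemma shows that the units not yet revealed remain representative of the population.

**Lemma A4.** *Let $P^*$ be a law supported on $\mathcal M$ and invariant under permutations of $G_2,\dots,G_Q$. Let $u$ be centered with $|u|\le1$, let $|s|\le1/32$, and put $h(G)=p(G)\exp\{sW_G(u)^2\}$. Let $\bar h_q$ be the average of $h$ over the $r$-subsets of $G_q\cup\dots\cup G_Q$. Then $\bar h_1\le C$ and, with $k=Q-q+1$,*
$$E^*\log\bar h_q\le s\Gamma(u,u)+Cs^2+Ck^{-1/2}\{1+E^*T(u,u)\}.$$

*Proof.* Let $\nu$ be uniform on $G_q\cup\dots\cup G_Q$. For centered $v$, the quantity $\sqrt r\,\nu(v)$ is the average of $W_{G_l}(v)$ over $l\ge q$. It vanishes for $q=1$. For $q\ge2$, it is the mean of a simple random sample of $k$ out of $Q-1$ values, whose average is $-W_{G_1}(v)/(Q-1)$. Therefore
$$E^*\|\sqrt r\,\nu(v)\|^2\le\frac2{kQ}\sum_lE^*\|W_{G_l}(v)\|^2.\tag{A6}$$
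In particular, $\bar w=\sqrt r\,\nu(u)$ satisfies $E^*\bar w^2\le2E^*T(u,u)/k$.

*Step 1: sampling with replacement.* Fix $\nu$. We use a martingale coupling as in Luh and Pippenger (2014). Draw units independently from $\nu$. Let $J$ be the first $r$ draws, and let $G$ be the set of the first $r$ distinct values. Then $G$ is a uniform $r$-subset. Given $G$, each $J_j$ is uniform on $G$, so $E\{W_J(v)\mid G\}=W_G(v)$ for every $v$. Subtracting the two sampling variances,
$$E\|W_J(v)-W_G(v)\|^2\le\max_i\|v(i)\|^2/k.\tag{A7}$$

By Hoeffding's lemma and Jensen's inequality, both $W=W_J(u)$ and $W=W_G(u)$ satisfy $Ee^{(W-\bar w)^2/4}\le\sqrt2$. As $p\le C$,
$$\log\bar h_q\le C+\bar w^2/16.\tag{A8}$$
This includes the claim $\bar h_1\le C$.

By (A2), $h(G)$ is a function of $W_G(v)$ for the bounded vector $v=(\psi(x)/\sqrt r,\,x,\,u)$. The first coordinate of $W_G(v)$ lies in $[-C,C]$. On that slab, the gradient of this function is at most $Ce^{z^2/16}$, where $z$ is the last coordinate. By (A7) and the Cauchy–Schwarz inequality,
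$$|\bar h_q-E_{\nu^r}h|\le Ck^{-1/2}\quad\text{if }|\bar w|\le1.$$

*Step 2: replacing $\nu$ by $\mu$.* Let $(g,g_0)$ be standard Gaussian in $\mathbb R^{L+1}$. With $\sqrt{2s}$ imaginary when $s<0$, set
$$\ell(i)=\mathrm i\sqrt{2\beta}\,g'x_i+\sqrt{2s}\,g_0u(i),\qquad \kappa(i)=\exp\{\psi(x_i)/r+\ell(i)/\sqrt r\}.$$
Then $E_{\nu^r}h=e^{\mathcal I+\beta t_\beta}E_{g,g_0}\nu(\kappa)^r$, and the same identity holds for $\mu$. If $|\bar w|\le1$, Hoeffding's lemma gives
$$\max\{|\nu(\kappa)|,|\mu(\kappa)|\}^{r-1}\le Ce^{|g_0|/4+g_0^2/32}\le Ce^{g_0^2/16}.$$
Write $\kappa=1+\ell/\sqrt r+v/r$, where now $|v|\le C(1+\|g\|^2+g_0^2)e^{|g_0|/4}$. For $|\bar w|\le1$ we obtain
$$|\nu(\kappa)^r-\mu(\kappa)^r|\le Ce^{g_0^2/16}\big\{|\sqrt r\,\nu(\ell)|+|\nu(v)-\mu(v)|\big\}.$$
For fixed $(g,g_0)$, apply (A6) to $\sqrt\beta\,x$, to $u$, and to $v-\mu(v)$. Note that $\beta\sum_lH(G_l)\le\beta LQ$ on $\mathcal M$, because either $\beta=0$ or $t<L$. Integrating over $(g,g_0)$ yields
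$$E^*\big[|E_{\nu^r}h-E_{\mu^r}h|\,1\{|\bar w|\le1\}\big]\le Ck^{-1/2}\{1+E^*T(u,u)\}.$$

*Step 3: logarithms.* We have $E_{\mu^r}h=E_\pi e^{sW_J(u)^2}$. This is at least $c$ by Jensen's inequality. It is at most $1+s\Gamma(u,u)+Cs^2$, by $p\le C$ and the sub-Gaussian bound above. On $\{|\bar w|\le1\}$, use
$$\log\bar h_q-\log E_{\mu^r}h\le C|\bar h_q-E_{\mu^r}h|$$
together with Steps 1 and 2. On $\{|\bar w|>1\}$, (A8) bounds the same difference by $C\bar w^2$. Taking expectations completes the proof. $\square$

*Proof of Theorem 1.* Let $\mathcal E\subset\mathcal M$ be a nonempty event invariant under permutations of $G_2,\dots,G_Q$, and let $P^*=P(\cdot\mid\mathcal E)$. The relative entropy of $P^*$ with respect to $P$ is $-\log P(\mathcal E)$. Under $P$, given the earlier groups, $G_q$ is a uniform subset of the remaining units. The chain rule and the variational inequality for relative entropy therefore give
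$$-\log P(\mathcal E)\ge\sum_qE^*\{\log h_q(G_q)-\log\bar h_q\}\tag{A9}$$
for any positive functions $h_q$, with averages $\bar h_q$ as in Lemma A4. Since $\psi(x)$ is centered, (A2) gives $\sum_q\log p(G_q)\ge Q\mathcal I$ on $\mathcal M$. We apply (A9) three times.

First, take $\mathcal E=\mathcal M$ and $h_q=p$. Lemma A4 with $u=0$ and $s=0$ gives $-\log P(\mathcal M)\ge Q\mathcal I-C\sqrt Q$. Together with Lemma A3, this proves the first assertion.

Second, abbreviate $T(u,u)$ and $\Gamma(u,u)$ to $T$ and $\Gamma$. Take $\mathcal E=\mathcal M\cap\{\pm(T-\Gamma)>\eta\}$ with $\eta=C_1\sqrt\delta$, and use $s=\pm c_1\eta$ for every $q$. Put $e=\pm(E^*T-\Gamma)\ge\eta$. Then
$$-\log P(\mathcal E)\ge Q\mathcal I+c_1Q\eta e-Cc_1^2Q\eta^2-C\sqrt Q\,(1+e).$$
For small $c_1$ and large $Q$, this is at least $Q\mathcal I+c_1Q\eta^2/2-C\sqrt Q$. If $C_1$ is large, Lemma A3 gives $P(\mathcal E\mid\mathcal M)\le e^{-\delta Q}$.

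Third, take $\mathcal E=\mathcal M\cap\{W_{G_1}(u)^2>C_1\delta Q\}$. Use $s=1/32$ for $q=1$, and $h_q=p$ for $q\ge2$. Then
$$-\log P(\mathcal E)\ge Q\mathcal I+C_1\delta Q/32-C\sqrt Q,$$
so again $P(\mathcal E\mid\mathcal M)\le e^{-\delta Q}$. By symmetry the same holds for each group. A union bound proves (3.2). $\square$

## A3. Gaussian approximation of $\hat\tau$

Let $|h|_j$ be the supremum over $z$ of the sum of the absolute values of all $j$th partial derivatives of $h$ at $z$. We use two standard facts.

* **Nazarov's inequality** (Chernozhukov et al., 2017, Lemma A.1). If a centered Gaussian vector $N$ in $\mathbb R^m$ has all variances at least $s^2$, then $P(N\le z+\eta\mathbf 1)-P(N\le z)\le C\eta\sqrt{\log(2m)}/s$ for all $z$ and $\eta>0$.
* **Smoothing** (Chernozhukov et al., 2013, Appendix A). For a rectangle $R\subset\mathbb R^F$ and $0<\kappa\le1$, let $R^+$ be $R$ with each face moved outward by $\kappa$. There is $h$ with $1_R\le h\le1_{R^+}$ and $|h|_2+|h|_3\le CK^2\kappa^{-3}$. It is a smooth cutoff applied to the soft maximum of the at most $2F$ affine functions defining $R$.

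**Lemma A5.** *Let $(a_{qk})$ be a $Q\times Q$ array in $\mathbb R^F$ with zero row and column sums, and let $\eta\ge1/Q$. Suppose that*
$$\frac1Q\sum_{q,k}\|a_{qk}\|_\infty^2\le C,\qquad \max_{q,k}\|a_{qk}\|_\infty\le\eta,\qquad \Big\|\frac1Q\sum_{q,k}a_{qk}a_{qk}'-\Sigma\Big\|_{\max}\le\eta.$$
*If $\rho$ is a uniform permutation, $S=\sum_qa_{q\rho(q)}$ and $N\sim\mathcal N(0,\Sigma)$, then*
$$|Eh(S)-Eh(N)|\le C\eta(|h|_2+|h|_3).$$

*Proof.* Put $h_v(z)=Eh(\sqrt v\,z+\sqrt{1-v}\,N)$, so that $|h_v|_j\le v^{j/2}|h|_j$. Gaussian integration by parts gives
$$Eh(S)-Eh(N)=\int_0^1\frac1{2v}E\{S'\nabla h_v(S)-\langle\Sigma,\nabla^2h_v(S)\rangle\}\,dv.$$
It thus suffices to bound $|E\{S'\nabla h(S)-\langle\Sigma,\nabla^2h(S)\rangle\}|$ by $C\eta(|h|_2+|h|_3)$ for every $h$.

Swapping the values of $\rho$ at $q$ and $\rho^{-1}(k)$ produces the conditional law given $\rho(q)=k$. The swap changes $S$ by
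$$D_{qk}=a_{qk}+a_{\rho^{-1}(k),\rho(q)}-a_{q\rho(q)}-a_{\rho^{-1}(k),k}.$$
Each of the four terms has the same mean square averaged over $(q,k)$, so $Q^{-1}\sum_{q,k}E\|D_{qk}\|_\infty^2\le C$. Since the array sums to zero, Taylor expansion gives
$$E\,S'\nabla h(S)=\frac1Q\sum_{q,k}E\,a_{qk}'\nabla h(S+D_{qk})=E\Big\langle\nabla^2h(S),\frac1Q\sum_{q,k}a_{qk}D_{qk}'\Big\rangle+O(\eta|h|_3).$$
The last two terms of $D_{qk}$ contribute nothing, because rows and columns sum to zero. The first contributes $E\langle\nabla^2h(S),\Sigma\rangle+O(\eta|h|_2)$. The second contributes
$$\frac1Q\sum_{q,l}E\langle\nabla^2h(S),a_{q\rho(l)}a_{l\rho(q)}'\rangle.$$

The terms with $q=l$ total $O(|h|_2/Q)$. For $q\ne l$, two swaps produce the conditional law given $\rho(l)=k$ and $\rho(q)=j$. They move $S$ by at most $8\eta$ in $\|\cdot\|_\infty$. We may therefore replace $\nabla^2h(S)$ by its unconditional mean, at a total cost of at most
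$$\frac{8\eta|h|_3}{Q^2(Q-1)}\Big(\sum_{q,k}\|a_{qk}\|_\infty\Big)^2\le C\eta|h|_3.$$
What remains is $O(|h|_2/Q^2)$, because $\sum_{q\ne l}\sum_{k\ne j}a_{qk}a_{lj}'=\sum_{q,k}a_{qk}a_{qk}'$. $\square$

*Proof of Theorem 2.* The claim is trivial for bounded $Q$. Rescale the outcomes so that $\max_{i,q}|y_q(i)|=1$. Then the coordinates $d_{qf}$ of $d_q$ are bounded by $4$. By Proposition 1, $\Sigma_{ff}\ge c(n-1)V_{ff}\ge c\lambda^{-2}$.

Condition on the unordered partition $\{A_1,\dots,A_Q\}$ formed by the groups. Since $\mathcal M$ depends only on this partition, $G_q=A_{\rho(q)}$ for a uniform permutation $\rho$. By (2.1), $S=\sum_qa_{q\rho(q)}$ with $a_{qk}=Q^{-1/2}W_{A_k}(d_q)$. This array has zero row and column sums.

Apply Theorem 1 to the at most $3Q^3$ functions $y_q$ and $(d_{qf}\pm d_{qf'})/8$. Outside an event of ReFM probability $O(1/Q)$, which depends only on the partition, (3.2) holds for all of them. By polarization, the last two hypotheses of Lemma A5 then hold with $\eta=C\sqrt\delta$. For the first hypothesis, note that
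$$\|W_{A_k}(d_q)\|_\infty\le2|W_{A_k}(y_q)|+\frac2Q\sum_l|W_{A_k}(y_l)|.$$
This gives $Q^{-1}\sum_{q,k}\|a_{qk}\|_\infty^2\le16Q^{-1}\sum_qT(y_q,y_q)\le C$.

Apply Lemma A5 to the smoothed indicators of $R$ and of $R$ with its faces moved inward by $\kappa$. With Nazarov's inequality, the conditional approximation error is at most
$$C\big(\sqrt\delta\,K^2\kappa^{-3}+\lambda\sqrt K\,\kappa\big).$$
For $\kappa=\delta^{1/8}$, this is at most $C\lambda K^2Q^{-1/(24L+32)}$. That is at most $C\Delta$, since $24L+32<60L$. Averaging over the partition completes the proof. $\square$

## A4. Comparison with the fixed-$K$ distribution

The next lemma is not new. A relative Gaussian comparison of this kind is Proposition 5 of arXiv:2612.24214, and the dilation bound below is essentially Proposition 69 of De, Nadimpalli and Servedio (2023). We include a short proof.

**Lemma A6.** *Suppose that $m\times m$ covariance matrices satisfy $(1-\eta)\Sigma_0\le\Sigma_1\le(1+\eta)\Sigma_0$ with $\eta\le1/2$. Then the probabilities of any rectangle under $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ differ by at most $C\eta\log(2m)$.*

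*Proof.* Work on the common range of the two matrices. Differentiate the probability along the segment joining them, and whiten at the current point. The derivative is $\frac12\mathrm{tr}(AD)$, where
$$\|A\|_{\rm op}\le2\eta,\qquad D=E[(ZZ'-I)1\{Z\in\mathcal P\}].$$
Here $Z$ is standard Gaussian, and $\mathcal P$ is defined by at most $2m$ inequalities $v_j'z\le s_j$ with $\|v_j\|=1$. We may assume $w=P(Z\in\mathcal P)>0$. With $\bar z=E(Z\mid Z\in\mathcal P)$,
$$D=w\bar z\bar z'-w\{I-\mathrm{Cov}(Z\mid Z\in\mathcal P)\}.$$
A standard Gaussian vector conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976). Also $w\|\bar z\|^2\le1$ by the Cauchy–Schwarz inequality. So the trace norm of $D$ is at most $2-\mathrm{tr}\,D$.

Now $-\mathrm{tr}\,D$ is the derivative of $P(Z\in b\mathcal P)$ at $b=1$. Let $s_*=2\sqrt{\log(2m)}$. Faces with $s_j\le s_*$ move outward at speed at most $s_*$, and contribute at most $C\log(2m)$ by Nazarov's inequality. The other faces contribute at most $2ms_*e^{-s_*^2/2}\le C$. $\square$

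*Proof of Theorem 3.* Rescale the outcomes as before, and put $\Sigma_0=(n-1)(V^\perp+\theta V^\parallel)$. Apply (3.1) to $u=w'd_q$ for any $w\in\mathbb R^F$, and average over $q$. Since $\theta\ge c$,
$$(1-C/r)\Sigma_0\le\Sigma\le(1+C/r)\Sigma_0.$$
The theorem is trivial for bounded $r$. Otherwise, Theorem 2 and Lemma A6 give (4.2) with $\mathcal N(0,\Sigma_0)$ in place of $\Lambda$.

To compare these two laws, put $d=LF$. Write $\zeta=\varrho Z/\|Z\|$, where $Z\sim\mathcal N(0,I_d)$ is independent of $\varrho^2\sim(\chi_d^2\mid\chi_d^2\le a)$. We claim that
$$E\{\varrho^2-\min(a,d)\}^2\le4d.$$
For $a\ge d$, this follows from $P(\chi^2_d\le d)\ge1/2$. For $a<d$, the ratio $\varrho^2/a$ has density proportional to $v^{d/2-1}e^{-av/2}$ on $(0,1]$. It is stochastically larger than at $a=d$, so $E(1-\varrho^2/a)^2\le4/d$, and the claim follows.

By Chebyshev's inequality, $|\varrho/\|Z\|-\sqrt\theta|\le CQ^{-1/4}$ with probability at least $1-CQ^{-1/2}$. The vector
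$$N_0=\sqrt{n-1}\,\{(V^\perp)^{1/2}\varepsilon+\sqrt\theta\,(V^\parallel)^{1/2}_{LF}Z\}$$
has law $\mathcal N(0,\Sigma_0)$. As $nV_{ff}\le8$, Gaussian tail bounds give $\|\Lambda-N_0\|_\infty\le C\sqrt K\,Q^{-1/4}$ with probability at least $1-CQ^{-1/2}$. By Nazarov's inequality, the rectangle probabilities of $\Lambda$ and $N_0$ differ by at most $C\lambda KQ^{-1/4}\le C\Delta$. This proves (4.2).

For the last assertion, Theorem 2 with $a=\infty$ approximates the CRFE law of $S$ by $\mathcal N\{0,(n-1)V\}$. We have $\Sigma_0\le(n-1)V$. A centered Gaussian law with smaller covariance gives at least as much mass to every symmetric convex set (Anderson, 1955), and the assertion follows. $\square$

*Proof of Theorem 4.* Take $\beta=1/2$, and choose $a$ so that $t=t_{1/2}$. By (A5), $\pi=\pi_{1/2}$. Under $\mu^r$ we have $EH=1$ and $EH^2\le4$. The Paley–Zygmund and Markov inequalities show that $1/2\le H\le32$ with $\mu^r$-probability at least $1/32$. Lemma A1 then gives $t\ge c$, so $a\ge\gamma Q$ for an absolute constant $\gamma$.

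We next bound the variance inflation from below. By symmetry and uniqueness, $\varphi$ is even. The Hessian formula in Lemma A1 gives $\varphi''\le1/r$, so $\varphi(2)-\varphi(0)\le1$. In the notation of Lemma A2, $s=\nu(x\ne0)$ satisfies $s/(1-s)\le e/3$. Hence $c\le s\le1/2$, and
$$\chi=1-s+s\cos(2g/\sqrt r)\ge0,\qquad \chi_u=\tfrac34s\cos(2g/\sqrt r)-\tfrac14(1-s).$$
For $|g|\le1$, we have $\chi^{r-2}\ge(1-1/r)^{r-2}\ge e^{-1}$. So (A3) gives
$$E_\pi u(J_1)u(J_2)\ge c\,\mathrm{Var}\big\{\cos(2g/\sqrt r)\bigm||g|\le1\big\}\ge c/r^2.$$
The last step holds because the cosine decreases at rate at least $8g/(\pi r)$ on $0\le g\le1$, where $\pi$ is here the usual constant. Thus $\Gamma(u,u)\ge(1+c/r)\mu(u^2)$.

In this example $\lambda\le1$ and $\Lambda\sim\mathcal N(0,nV)$, with $(n-1)V=4\mu(u^2)I_F$. The CRFE assertion follows from Theorem 2 and Lemma A6. For the ReFM assertion we may assume $Q$ large. Since $1/n=1/(rQ)$, we then have $\Sigma=b^2nV$ with $b^2\ge1+c/r$.

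Let $z=z_0/(nV_{11})^{1/2}$, and let $\bar\Phi$ be the standard Gaussian tail function. From $\{1-2\bar\Phi(z)\}^m=1-\alpha\ge1/2$ we get $z^2\ge c\log(2m)$. Since $\bar\Phi(z)e^{z^2/2}$ is decreasing, $\bar\Phi(z/b)\ge w\bar\Phi(z)$ with $w=(2m)^{c/r}$. By Bernoulli's inequality,
$$P\{\mathcal N(0,\Sigma)\in R\}\le\{1-2w\bar\Phi(z)\}^m\le(1-\alpha)^w.$$
Theorem 2 completes the proof. $\square$

## A5. Validity of the confidence sets

**Lemma A7.** *The weight $\omega=r/p_2-r+1$ is bounded by $C$ and is $C$-Lipschitz in each covariate argument.*

*Proof.* Extend $p_2(z,v)=E_{\mu^r}p(z,v,X_3,\dots,X_r)$ to the ball. By (A1), its $\mu$-average in either argument is one. Lemma A1 and Jensen's inequality give $p_2\ge c$. So the conditional density $p/p_2$ is bounded, and
$$\nabla_z\nabla_v'\log p_2=-\frac{2\beta}rI_L+\frac{4\beta^2}r\mathrm{Cov}(W\mid X_1=z,X_2=v)=O(1/r).$$
It follows that
$$p_2(z,v)\,p_2(\tilde z,\tilde v)\le e^{C\|z-\tilde z\|/r}\,p_2(\tilde z,v)\,p_2(z,\tilde v).$$
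Averaging over $\tilde v$ gives $|\log p_2(z,v)-\log p_2(\tilde z,v)|\le C\|z-\tilde z\|/r$. As $p_2$ averages to one, also $|\log p_2|\le C/r$. Both claims follow. $\square$

*Proof of Theorem 5.* Rescale the outcomes as before. Put $k_q(i,j)=\omega_{ij}\{y_q(i)-y_q(j)\}^2/2$. By the definition of $\omega$,
$$E_\pi k_q(J_1,J_2)=r\mu(y_q^2)-(r-1)\{\mu(y_q^2)-E_\pi y_q(J_1)y_q(J_2)\}=\Gamma(y_q,y_q).$$
Let $U_G(k)$ be the average of $k$ over ordered pairs of distinct units of $G$. Then $\hat\sigma^2=4Q^{-1}\sum_qU_{G_q}(k_q)$. Given the partition $\{A_l\}$, this is a permutation average of a bounded array. Its conditional variance is therefore $O(1/Q)$, and its conditional mean is $4Q^{-2}\sum_{q,l}U_{A_l}(k_q)$.

For a product kernel $k(i,j)=u(i)v(j)$, let $\bar u$ and $\bar v$ be the centered versions of $u$ and $v$. Direct expansion gives
$$\frac1Q\sum_lU_{A_l}(k)-E_\pi k(J_1,J_2)=\frac{T(\bar u,\bar v)-\Gamma(\bar u,\bar v)}{r-1}.$$
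By Lemma A7, making $\omega$ constant on pairs of $\eta$-cells changes $k_q$ by at most $C\eta$. The result is a sum of at most $C\eta^{-2L}$ bounded product kernels. Take $\eta=\delta^{1/(4L+2)}$. Theorem 1, polarization and a union bound show that, with probability tending to one, the conditional mean is within $C(\eta+\eta^{-2L}\sqrt\delta)\le C\eta$ of $\sigma^2$. Hence $\hat\sigma^2=\sigma^2+O_P(Q^{-c})$.

Since $\sigma$ is bounded away from zero and $z_m=O(\sqrt K)$, we have $z_m(\hat\sigma-\sigma)=o_P(K^{-1/2})$. Let $N\sim\mathcal N(0,\Sigma)$. By Theorem 2 and Nazarov's inequality, the coverage is
$$P(|N_f|\le z_m\sigma\text{ for all selected }f)+o(1).$$
By Šidák (1967), this Gaussian probability is at least the product of its marginal probabilities. That product is at least $1-\alpha$, because $\Sigma_{ff}\le\sigma^2$. If $\tau_i=\tau$ for all $i$, the functions $y_q$ all coincide. Then $\Sigma=\sigma^2I_F$, and the Gaussian probability equals $1-\alpha$. $\square$
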